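\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Sharp Lipschitz thresholds for guaranteed-cost consensus with time-varying nonlinearities and rooted switching topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guaranteed-cost consensus is studied for high-order agents whose common nonlinearity may depend on time and is known only through its Lipschitz constant $\gamma$. A threshold $\gamma_s$, depending only on the linear part of one agent, is identified for the static linear protocol. If $\gamma<\gamma_s$, an explicit gain and guaranteed cost are obtained for every finite set of directed graphs with spanning trees, under arbitrary switching. If $\gamma>\gamma_s$, every gain fails on every sufficiently long fixed undirected path. The boundary case is not decided. The threshold is never below the one given by the Riccati inequality, and their ratio can approach $\pi/2$ or more. Furthermore, for graphs with a common root, a Hamilton--Jacobi inequality is shown to be necessary and sufficient for any causal controller to succeed, and a distributed dynamic protocol is built from it. For strongly connected graphs, its guaranteed cost, averaged over the choice of the root, is within an explicit factor of the centralized optimum. Finally, a third-order example compares the criteria.
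\end{abstract}

\section{Introduction}\label{s1}

Consensus protocols drive a group of agents to a common trajectory by means of relative information. When energy is limited, one also wants an a priori bound on a quadratic index of the inputs and the disagreement. This is the guaranteed-cost consensus problem. For linear agents on a fixed undirected graph, such bounds follow from one Riccati inequality of the size of an agent \cite{Jiao}.

Xi, Fan, Liu and Zheng \cite{Xi} treated agents $\dot x_i=Ax_i+f(x_i)+Bu_i$ with a $\gamma$-Lipschitz function $f$, on switching connected undirected graphs whose nonzero Laplacian eigenvalues lie in $[\lambda_{\min},\lambda_{\max}]$. Their main result \cite[Theorem 2]{Xi} states that the gain $K=B^TP$ achieves guaranteed-cost consensus, with cost weights $Q$ and $R$, if $P>0$ solves
\begin{equation}\label{xi}
A^TP+PA+P\big(\lambda_{\max}^2BRB^T-2\lambda_{\min}BB^T+I\big)P+3\lambda_{\max}Q+\gamma^2I=0 .
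\end{equation}
They left directed switching topologies open. An adaptive version for undirected graphs was given in \cite{Xi2}.

For Lipschitz agents on directed graphs, linear matrix inequality criteria were obtained for fixed strongly connected graphs in \cite{Li}, and for switching graphs under a dwell-time condition in \cite{Wen}. An average dwell time is used in \cite{Casadei}. Jointly connected graphs are allowed in \cite{Qin}, where every state component of the nonlinear agents is coupled. Recently, Xu et al.\ \cite{Xu} studied leader following under random link failures, with a protocol that discards links according to their reachability from the leader. These criteria are sufficient conditions. For underactuated agents, we know of no answer to the following questions: (i) can a cost be guaranteed under arbitrary switching among unbalanced directed graphs; (ii) how large can $\gamma$ be; (iii) how close to the smallest possible cost can a distributed protocol come?

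This paper addresses these questions for the class of all $\gamma$-Lipschitz nonlinearities $f(t,x)$. First, Theorem \ref{t1} keeps the protocol and the cost function of \cite{Xi}. It replaces connected undirected graphs by directed graphs with spanning trees, and it replaces (\ref{xi}) by a strictly weaker condition on a reduced system. Second, Theorem \ref{t2} shows that the resulting threshold $\gamma_s$ cannot be raised, even if the gain is tailored to a fixed undirected graph. Thus, except possibly at $\gamma=\gamma_s$, agents that can be consensualized on all undirected paths can be consensualized under arbitrary switching in every finite set of graphs with spanning trees. Third, for graphs with a common root, Theorem \ref{t3} gives a necessary and sufficient condition over all causal controllers. For strongly connected graphs, Theorem \ref{t4} compares the resulting cost with the optimum.

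Several ingredients are borrowed. Coupling through an output with stable zero dynamics appears in \cite{Pog}, and for integrator chains on switching digraphs in \cite{Cheng}. The difference between real time-varying and complex stability radii is classical \cite{HP}. For a single uncertain system, convex Lyapunov functions and gradient feedback are developed in \cite{Bl,BlMi}, and the advantage of nonlinear feedback was found in \cite{BlMe}. The exchange of protocol states follows \cite{Scar,Su}. The main new argument is the converse in Theorem \ref{t2}, which must handle sequences of gains that degenerate in an arbitrary way.

Section \ref{s2} describes the problem. Section \ref{s3} treats the static protocol, and Section \ref{s4} treats general controllers. Section \ref{s5} gives an example and Section \ref{s6} concludes. Two auxiliary lemmas are proved in Section \ref{s7}.

{\it Notations}: $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced matrix norm, $\|\cdot\|_T$ the norm of $L^2(0,T)$, and $B^+$ the Moore--Penrose inverse. For $x=\operatorname{col}(x_1,\dots,x_N)$ with average $\bar x$, the disagreement seminorm $[x]$ is given by
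\[
[x]^2=\sum_i|x_i-\bar x|^2=\frac1{2N}\sum_{i,j}|x_i-x_j|^2 .
\]
For a compact set $\mathcal A$ of matrices, the growth rate $\Lambda(\mathcal A)$ is the infimum of the numbers $\lambda$ for which the transition matrices of all systems $\dot\xi=F(t)\xi$, with $F(t)\in\mathcal A$ measurable, obey a common bound $me^{\lambda(t-s)}$. On the zero space, $\Lambda=-\infty$.

\section{Problem description}\label{s2}

Consider $N\ge2$ agents
\begin{equation}\label{agent}
\dot x_i=Ax_i+f(t,x_i)+Bu_i,\qquad x_i\in\R^d .
\end{equation}
For $\gamma>0$, let $\mathcal F_\gamma$ be the class of functions $f$ that are measurable in $t$, have $f(\cdot,0)$ locally bounded, and satisfy $|f(t,y)-f(t,z)|\le\gamma|y-z|$.

The switching set $\mathcal G$ is a finite set of weighted digraphs. A graph $g$ has adjacency matrix $W_g=[w_{g,ij}]\ge0$ and Laplacian $L_g$, where $w_{g,ij}>0$ means that agent $i$ receives information from agent $j$. Every graph is assumed to be \emph{rooted}: some node, called a root, has a directed path to every other node. Different graphs may have different roots. A switching signal is any measurable map $\sigma:[0,\infty)\to\mathcal G$. As in \cite{Xi}, the static protocol is
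\begin{equation}\label{prot}
u_i=K\sum_jw_{\sigma(t),ij}(x_j-x_i),
\end{equation}
and, for positive definite $Q$ and $R$, the cost is $J_C=\int_0^\infty(J_{Cu}+J_{Cx})\dd t$, where
\[
J_{Cu}=\sum_iu_i^TRu_i,\qquad
J_{Cx}=\sum_{i,j}w_{\sigma(t),ij}(x_j-x_i)^TQ(x_j-x_i).
\]
Let $\hat L_g$ be the Laplacian of the connected undirected graph with adjacency matrix $W_g+W_g^T$. Then $J_{Cx}=x^T(\hat L_{\sigma(t)}\otimes Q)x$. With eigenvalues in increasing order, set
\[
\ell=\max_g\|L_g\|,\qquad q=\max_g\lambda_N(\hat L_g),\qquad q_0=\max_g\lambda_2(\hat L_g)>0 .
\]
By Lemma \ref{l1}, there are $c,\mu>0$, depending only on $\mathcal G$, such that the transition matrix $\Psi$ of $\dot y=-k(L_{\sigma(t)}\otimes I)y$ satisfies
\begin{equation}\label{graph}
[\Psi(t,s)y]\le ce^{-k\mu(t-s)}[y]\qquad\text{for all }k>0,\ t\ge s\text{ and }\sigma .
\end{equation}
For undirected graphs one can take $c=1$ and $\mu=\lambda_{\min}$, and one has $\ell=\lambda_{\max}$ and $q=2\lambda_{\max}$.

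A \emph{causal controller} assigns a locally square-integrable input to each triple $(x(0),\sigma,f)$. It is required that, for fixed $x(0)$ and $\sigma$, nonlinearities that agree for $t<T$ receive inputs that agree almost everywhere for $t<T$. This covers every well-posed deterministic feedback law, distributed or centralized, whose design uses $f$ only through $\gamma$.

\begin{df}
A causal controller achieves \emph{guaranteed-cost consensus} if for each $x(0)$ there is a finite $\beta$ such that $[x(t)]\to0$ and $J_C\le\beta$ for all $f\in\mathcal F_\gamma$ and all $\sigma$. The number $\beta$ is called a guaranteed cost.
\end{df}

\begin{df}
A \emph{splitting} is a decomposition $\R^d=E\oplus S$ with $S\subseteq\im B$. Let $\Pi$ be the projection onto $E$ along $S$. The splitting is \emph{$\gamma$-stable} if there are $m,\alpha>0$ such that all solutions of
\begin{equation}\label{red}
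\dot\xi=\Pi\big(A+\Delta(t)\big)\xi,\qquad \xi\in E,\quad \|\Delta(t)\|\le\gamma,
\end{equation}
with $\Delta$ real and measurable, satisfy $|\xi(t)|\le me^{-\alpha(t-s)}|\xi(s)|$ for $t\ge s$. The threshold $\gamma_s=\gamma_s(A,B)\in[0,\infty]$ is the supremum of those $\gamma$ for which a $\gamma$-stable splitting exists, with $\sup\emptyset=0$.
\end{df}

\section{Guaranteed-cost consensualization criteria}\label{s3}

The first theorem turns a $\gamma$-stable splitting into a gain matrix. It applies, in particular, to every $\gamma<\gamma_s$.

\begin{thm}\label{t1}
Let $E\oplus S$ be a $\gamma$-stable splitting with constants $m,\alpha$, and put
\[
\kappa=\max\{\|\Pi\|,\|I-\Pi\|\},\qquad a=\kappa(\|A\|+\gamma),\qquad b=1+ma/\alpha .
\]
For every finite set $\mathcal G$ of rooted digraphs, protocol (\ref{prot}) with
\[
K=kB^+(I-\Pi),\qquad k\ge 2abc/\mu,
\]
achieves guaranteed-cost consensus. A guaranteed cost is
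\[
\beta=h^2\Big(q\|Q\|+\frac{k^2\ell^2}{b^2}\|R\|\,\|B^+\|^2\Big)[x(0)]^2,
\qquad h=\sqrt2\,\kappa\Big(\frac m{\sqrt\alpha}+\frac{bc}{\sqrt{k\mu}}\Big).
\]
\end{thm}

\begin{proof}
Let $z_i=\Pi x_i$ and $y_i=(I-\Pi)x_i$. Since $S\subseteq\im B$, we have $BK=k(I-\Pi)$. Hence
\begin{align*}
\dot z_i&=\Pi\big(Ax_i+f(t,x_i)\big),\\
\dot y_i&=k\sum_jw_{\sigma(t),ij}(y_j-y_i)+(I-\Pi)\big(Ax_i+f(t,x_i)\big).
\end{align*}
Along a solution, write $f(t,x_i)-f(t,x_j)=\Delta_{ij}(t)(x_i-x_j)$, where $\Delta_{ij}$ is measurable, has rank at most one, and has norm at most $\gamma$. Then $z_i-z_j$ solves (\ref{red}) with the additional input $\Pi(A+\Delta_{ij})(y_i-y_j)$. Variation of constants for each pair and Minkowski's inequality give
\[
[z(t)]\le me^{-\alpha t}[z(0)]+ma\int_0^te^{-\alpha(t-s)}[y(s)]\dd s .
\]
The last term in the equation for $y$ has seminorm at most $a[x]$. Thus (\ref{graph}) gives
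\[
[y(t)]\le ce^{-k\mu t}[y(0)]+ca\int_0^te^{-k\mu(t-s)}[x(s)]\dd s .
\]
Let $X,Y,Z$ be the $L^2(0,T)$ norms of $[x],[y],[z]$, and let $X_0=[x(0)]$. Young's convolution inequality, $X\le Y+Z$ and the choice of $k$ yield
\[
X\le\frac{m\kappa X_0}{\sqrt{2\alpha}}+bY,\qquad
Y\le\frac{c\kappa X_0}{\sqrt{2k\mu}}+\frac X{2b}.
\]
It follows that $X\le hX_0$ and $Y\le hX_0/b$ for every $T$.

Since $u=-k(L_{\sigma(t)}\otimes B^+)y$ and $L_g\mathbf 1=0$, we have $|u|\le k\ell\|B^+\|[y]$. Also $J_{Cx}\le q\|Q\|[x]^2$. Therefore $J_C\le\beta$. Finally, $[x]^2$ is integrable, and the modulus of its derivative is at most a constant times $[x]^2$. Hence $[x(t)]\to0$.
\end{proof}

To compare this with \cite{Xi}, let $\gamma_R$ be the supremum of those $\gamma$ for which there are $P>0$ and $\rho>0$ with
\begin{equation}\label{ric}
A^TP+PA-\rho PBB^TP+P^2+\gamma^2I<0 .
\end{equation}
Equation (\ref{xi}) implies (\ref{ric}) with $\rho=2\lambda_{\min}$.

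\begin{cor}\label{c1}
If (\ref{ric}) holds, then Theorem \ref{t1} applies with $E=\ker B^TP$ and $S=\im B$. In particular, $\gamma_R\le\gamma_s$.
\end{cor}

\begin{proof}
The two subspaces are $P$-orthogonal complements. So $\xi^TP\Pi=\xi^TP$ and $B^TP\xi=0$ for $\xi\in E$. Along (\ref{red}),
\[
\tfrac{\mathrm d}{\mathrm dt}\,\xi^TP\xi=2\xi^TP(A+\Delta)\xi\le\xi^T(A^TP+PA+P^2+\gamma^2I)\xi ,
\]
and the last form is negative definite on $E$.
\end{proof}

\begin{rmk}
By Corollary \ref{c1}, the hypothesis of \cite[Theorem 2]{Xi} already suffices for directed switching topologies once the gain is modified. For undirected graphs, the constants in Theorem \ref{t1} depend on the network only through $\lambda_{\min}$ and $\lambda_{\max}$, as in \cite{Xi}. When both results apply, the bound $\beta$ above is not claimed to be the smaller one.
\end{rmk}

The next theorem shows that the threshold is sharp.

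\begin{thm}\label{t2}
Let $\gamma>\gamma_s$. There is an integer $n\ge1$, depending only on $A$, $B$ and $\gamma$, with the following property. Suppose that the undirected graphs in $\mathcal G$ have, among their Laplacian eigenvalues, positive numbers $\lambda^{(0)},\dots,\lambda^{(d)}$ with $\lambda^{(j+1)}>n^2\lambda^{(j)}$. Then for every $K$ there are a constant switching signal, an initial state, and a function $f(t,x)=\Delta(t)x$ in $\mathcal F_\gamma$, with $\Delta$ smooth and periodic, such that $[x(t)]$ is unbounded under (\ref{prot}).

This applies to the single undirected path with unit weights whenever $N>(2n)^d$. For every $N\ge2$, it also applies to a suitable set of $d+1$ connected undirected graphs.
\end{thm}

\begin{proof}
The main part of the proof is the following claim.

\smallskip
\noindent{\bf Claim.} {\it There is an integer $n$ such that $\Lambda\{A-M+\Delta:\|\Delta\|\le\gamma\}>0$ for every $d\times d$ matrix $M$ that has $\im M\subseteq\im B$ and no singular value in $[1/n,n]$.}
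\smallskip

Suppose that there is a counterexample for each $n$. Fix
\[
\gamma>\gamma_1>\gamma_2>\gamma_3>\gamma_4>\gamma_s .
\]
We reach a contradiction by constructing a $\gamma_4$-stable splitting.

Delete from the $n$th counterexample the singular values below $1/n$, and absorb the change into $\Delta$. For large $n$ this gives matrices $M_n$, with $\im M_n\subseteq\im B$ and all nonzero singular values above $n$, such that
\begin{equation}\label{marg}
\Lambda\{A-M_n+\Delta:\|\Delta\|\le\gamma_1\}\le0 .
\end{equation}
Along a subsequence the rank is constant, $\ker M_n\to E$ and $\im M_n\to S\subseteq\im B$. We have $\dim E+\dim S=d$, but the intersection $E_0=E\cap S$ may be nonzero.

Let $\Theta$ be the orthogonal projection onto $S^\perp$. Put $Z_1=\Theta E$, and let $Z_2$ be the orthogonal complement of $Z_1$ in $S^\perp$. Then $\dim Z_2=\dim E_0$. Let $\Theta_1,\Theta_2$ be the orthogonal projections onto $Z_1,Z_2$, so that $\Theta=\Theta_1+\Theta_2$ and $\Theta_2E=\{0\}$. Choose a linear map $H:Z_1\to E$ with $\Theta Hz=z$. Each $x\in E$ is then uniquely of the form $Hz+y$, with $z=\Theta x$ and $y\in E_0$.

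\smallskip
\emph{Step 1: nondegeneracy on $E_0$.} For all $s>0$ and $x\in\R^d$,
\begin{equation}\label{resn}
|(sI-A+M_n)x|\ge\gamma_1|x| .
\end{equation}
Otherwise $\Delta=(sI-A+M_n)xx^T/|x|^2$ would be admissible in (\ref{marg}) and would create the eigenvalue $s$.

Given $x\in E$ and $v\in S$, choose $x_n\in\ker M_n$ and $v_n\in\im M_n$ converging to them. Apply (\ref{resn}) to $x_n+M_n^+v_n$. Since $\|M_n^+\|\le1/n$, the limit is $|(sI-A)x+v|\ge\gamma_1|x|$. Minimizing over $v$ gives
\begin{equation}\label{res}
|\Theta(sI-A)x|\ge\gamma_1|x|\qquad(x\in E,\ s>0).
\end{equation}
For $y\in E_0$, take $x=y+s^{-1}H\Theta_1Ay$. Then $\Theta(sI-A)x=-\Theta_2Ay+O(1/s)$. Letting $s\to\infty$, we obtain
\begin{equation}\label{D}
|Dy|\ge\gamma_1|y|\quad(y\in E_0),\qquad\text{where } D=\Theta_2A|_{E_0}:E_0\to Z_2 .
\end{equation}
In particular, $D$ is bijective.

\smallskip
\emph{Step 2: stability of the limit system.} Let $\|\Delta\|\le\gamma_2$. By (\ref{D}), $\Theta_2(A+\Delta)$ maps $E_0$ bijectively onto $Z_2$. So for each $z\in Z_1$ there is a unique $x\in E$ with $\Theta x=z$ and $\Theta_2(A+\Delta)x=0$. Define $A_\Delta z=\Theta_1(A+\Delta)x$. This operator on $Z_1$ depends continuously on $\Delta$.

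By (\ref{resn}), the resolvents $G_n=(sI-A-\Delta+M_n)^{-1}$ have norm at most $1/(\gamma_1-\gamma_2)$. Let $v\in\R^d$, and let $x$ be a limit point of $G_nv$. The sequence $M_nG_nv$ is bounded, so the distance from $G_nv$ to $\ker M_n$ tends to zero. Hence
\[
x\in E,\qquad \Theta(sI-A-\Delta)x=\Theta v .
\]
By (\ref{res}), these conditions determine $x$. Thus $G_n$ converges to a matrix $G(s,\Delta)$ with range in $E$. If $v\in E$, the two components of the last equation read $\Theta_2(A+\Delta)x=0$ and $(sI-A_\Delta)\Theta x=\Theta v$. Therefore $sI-A_\Delta$ is invertible and
\begin{equation}\label{inter}
\Theta\,G(s,\Delta)=(sI-A_\Delta)^{-1}\Theta\quad\text{on }E .
\end{equation}

By (\ref{marg}) and Lemma \ref{l2}, every finite product of the matrices $sG_n$ has spectral radius at most one, where $s$ and $\Delta$ may differ between factors. This property passes to the limits $sG(s,\Delta)$, and by (\ref{inter}) to the operators $s(sI-A_\Delta)^{-1}$. Lemma \ref{l2} now gives $\Lambda\{A_\Delta:\|\Delta\|\le\gamma_2\}\le0$.

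For $\eta=\gamma_2-\gamma_3$ and $\|\Delta\|\le\gamma_3$, we have $A_{\Delta+\eta I}=A_\Delta+\eta I$. Hence $\Lambda\{A_\Delta:\|\Delta\|\le\gamma_3\}\le-\eta$. Any $w$ with $|w|\le\gamma_3|x|$ equals $\Delta x$ for a matrix $\Delta$ of norm at most $\gamma_3$, which can be chosen measurably. So there is $m_0$ such that all solutions of
\begin{equation}\label{dae}
\dot z=\Theta_1(Ax+w),\quad 0=\Theta_2(Ax+w),\quad x=Hz+y,\quad y\in E_0,\quad |w|\le\gamma_3|x|
\end{equation}
satisfy $|z(t)|\le m_0e^{-\eta t/2}|z(0)|$.

\smallskip
\emph{Step 3: tilting $E$ away from $S$.} For $\varepsilon>0$ let
\[
E^\varepsilon=\{Hz+y-\varepsilon Dy:\ z\in Z_1,\ y\in E_0\}.
\]
Since $\Theta(Hz+y-\varepsilon Dy)=z-\varepsilon Dy$, the projection $\Theta$ maps $E^\varepsilon$ bijectively onto $S^\perp$. Thus $E^\varepsilon\oplus S$ is a splitting. We show that it is $\gamma_4$-stable for small $\varepsilon$.

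Let $\xi$ solve (\ref{red}) for this splitting, with $\|\Delta\|\le\gamma_4$. Write $\xi=x-\varepsilon v$, where $x=Hz+y$ and $v=Dy$, and put $w=\Delta x-\varepsilon(A+\Delta)v$. Since $v$ is a fixed linear function of $x$, we have $|w|\le\gamma_3|x|$ for small $\varepsilon$. The equation $\Theta\dot\xi=\Theta(Ax+w)$ becomes
\begin{equation}\label{sp}
\dot z=\Theta_1(Ax+w),\qquad -\varepsilon\dot v=\Theta_2(Ax+w)=v+\Theta_2(AHz+w).
\end{equation}
Put $\delta=1-\gamma_3/\gamma_1>0$. By (\ref{D}), $|w|\le\gamma_3|Hz|+(1-\delta)|v|$. Hence, for a constant $C$ independent of $\varepsilon$,
\begin{equation}\label{fast}
|v(t)|\le e^{-\delta t/\varepsilon}|v(0)|+C\int_0^t\frac\delta\varepsilon e^{-\delta(t-s)/\varepsilon}|z(s)|\dd s .
\end{equation}
Fix $T>0$ with $(1+C)m_0e^{-\eta T/2}<1/2$. The class of solutions is invariant under scaling and time shifts. So it suffices to prove that, for small $\varepsilon$, $|z(0)|+|v(0)|=1$ implies $|z(T)|+|v(T)|\le1/2$.

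Suppose this fails along a sequence $\varepsilon\to0$. By (\ref{sp}), (\ref{fast}) and Gronwall's inequality, $z,\dot z,v,w$ are uniformly bounded on $[0,T]$. Along a subsequence, $z\to z_*$ uniformly, while $v\rightharpoonup v_*$ and $w\rightharpoonup w_*$ weakly in $L^2$. Put $x_*=Hz_*+D^{-1}v_*$. Integrating (\ref{sp}) and passing to the limit shows that $(z_*,x_*,w_*)$ satisfies the equations in (\ref{dae}).

The inequality in (\ref{dae}) does not automatically survive weak limits, so we verify it. Let $\tilde v=v-v_*$ and $\tilde w=w-w_*$. All integrals below are over an arbitrary fixed subinterval of $[0,T]$. Subtracting the limit equation from (\ref{sp}) gives $-\varepsilon\dot v=\tilde v+\Theta_2\tilde w+o(1)$, with a uniform error term. Multiply by $v$ and integrate. Since $\varepsilon|v|^2\to0$ uniformly and $\tilde v,\tilde w\rightharpoonup0$, we get $\int\tilde v^T(\tilde v+\Theta_2\tilde w)\to0$. Consequently
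\[
\int|\tilde v|^2\le\int|\tilde w|^2+o(1).
\]
On the other hand, $x-x_*=D^{-1}\tilde v+o(1)$, and $\gamma_3\|D^{-1}\|\le1$ by (\ref{D}). Expanding $\int|w|^2\le\gamma_3^2\int|x|^2$ therefore gives
\[
\int|w_*|^2+\int|\tilde w|^2\le\gamma_3^2\int|x_*|^2+\int|\tilde v|^2+o(1).
\]
The two estimates imply $\int|w_*|^2\le\gamma_3^2\int|x_*|^2$ on every subinterval. Thus $|w_*|\le\gamma_3|x_*|$ almost everywhere.

Step 2 now gives $|z_*(T)|\le m_0e^{-\eta T/2}$, and (\ref{fast}) gives $\limsup|v(T)|\le C|z_*(T)|$. This contradicts the choice of $T$. Hence $E^\varepsilon\oplus S$ is $\gamma_4$-stable for small $\varepsilon$, which is impossible because $\gamma_4>\gamma_s$. The claim is proved.

\smallskip
\emph{Step 4: the network.} Fix $K$. Each singular value of $BK$ is moved into $[1/n,n]$ by at most one of the $d+1$ factors $\lambda^{(j)}$. So the claim applies to $M=\lambda BK$ for some $\lambda=\lambda^{(j)}$. By Lemma \ref{l2}, there is a periodic piecewise constant $\Delta$, with $\|\Delta\|\le\gamma$, such that
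\[
\dot\xi=(A-\lambda BK+\Delta(t))\xi
\]
has a Floquet multiplier of modulus greater than one. A sufficiently fine mollification of $\Delta$ preserves these properties. Take an unbounded solution $\xi$, and keep the topology equal to an undirected graph $g$ with $L_g\zeta=\lambda\zeta$, $|\zeta|=1$. Then $\zeta\perp\mathbf 1$, and $x=\zeta\otimes\xi$ solves the network equations with $[x]=|\xi|$.

The path has eigenvalues $4\sin^2(\pi l/2N)$, $0\le l<N$. Since $2t/\pi\le\sin t\le t$ on $[0,\pi/2]$, the indices $l=(2n)^j$ give successive ratios at least $(4n/\pi)^2>n^2$. For arbitrary $N$, take $d+1$ rescaled copies of one connected undirected graph.
\end{proof}

\begin{rmk}
Theorem \ref{t2} uses no switching, so imposing a dwell time does not raise the threshold. It does use time-dependent nonlinearities. A particular small graph, or the subclass of time-invariant $f$, may tolerate $\gamma>\gamma_s$. Theorem \ref{t1} covers time-invariant $f$ as a special case.
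\end{rmk}

\section{General protocols and the minimum guaranteed cost}\label{s4}

We now allow all causal controllers. Call $U:\R^d\to\R$ a \emph{certificate} if it is convex, positive definite and homogeneous of degree two, has a globally Lipschitz gradient, and satisfies
\begin{equation}\label{hj}
\mathcal H(e,\nabla U(e))+q\,e^TQe\le0\quad\text{for all }e,
\end{equation}
where
\[
\mathcal H(e,p)=p^TAe+\gamma|p||e|-\tfrac14p^TBR^{-1}B^Tp .
\]
For undirected graphs, a solution of (\ref{xi}) gives the certificate $U(e)=e^TPe$, because $-R^{-1}\le\lambda_{\max}^2R-2\lambda_{\min}I$.

Suppose that agent $r$ is a root of every graph in $\mathcal G$. If the graphs are strongly connected, as in \cite{Xi}, any agent will do. Put $\varphi=-\frac12R^{-1}B^T\nabla U$ and $\chi_r\equiv0$, and consider the protocol
\begin{equation}\label{dyn}
\begin{aligned}
u_i&=\varphi(\chi_i)&&(1\le i\le N),\\
\dot\chi_i&=k\sum_jw_{\sigma(t),ij}\big((\chi_j-\chi_i)-(x_j-x_i)\big),\quad\chi_i(0)=0&&(i\ne r).
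\end{aligned}
\end{equation}
It uses the relative states of neighbors and exchanges one extra vector of dimension $d$.

\begin{thm}\label{t3}
There is $\gamma_c\in[\gamma_s,\infty]$, depending only on $(A,B)$, such that the following are equivalent for every $N\ge2$, all $Q,R>0$, and every finite set $\mathcal G$ with a common root $r$:
\begin{enumerate}
\item[(a)] some causal controller achieves guaranteed-cost consensus;
\item[(b)] a certificate $U$ exists;
\item[(c)] $\gamma<\gamma_c$.
\end{enumerate}
In this case, for each $\varepsilon>0$ and all sufficiently large $k$, protocol (\ref{dyn}) achieves guaranteed-cost consensus with
\[
\beta_r=(1+\varepsilon)\sum_iU\big(x_i(0)-x_r(0)\big).
\]
\end{thm}

\begin{proof}
\emph{(b) implies (a) and the cost bound.} Let $e_i=x_i-x_r$ and $\tilde e_i=\chi_i-e_i$. Below, $C$ denotes constants independent of $k,T,f,\sigma$ and $x(0)$. We have
\[
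\dot e_i=Ae_i+w_i+B\varphi(e_i+\tilde e_i),\quad|w_i|\le\gamma|e_i|,\qquad
\dot{\tilde e}=-k(L^r_{\sigma(t)}\otimes I)\tilde e-\dot e,
\]
where $L_g^r$ is $L_g$ with row $r$ set to zero. These matrices are Laplacians of rooted graphs. On vectors whose $r$th block vanishes, $[\,\cdot\,]$ is a norm. Since $\tilde e(0)=-e(0)$ and $|\dot e|\le C(|e|+|\tilde e|)$, Lemma \ref{l1} gives
\[
\|\tilde e\|_T\le Ck^{-1/2}|e(0)|+Ck^{-1}\big(\|e\|_T+\|\tilde e\|_T\big).
\]
For large $k$, the last term can be absorbed on the left. By (\ref{hj}) and completion of squares,
\[
\tfrac{\mathrm d}{\mathrm dt}U(e_i)+q\,e_i^TQe_i+u_i^TRu_i
\le\big(u_i-\varphi(e_i)\big)^TR\big(u_i-\varphi(e_i)\big)\le C|\tilde e_i|^2 .
\]
Hence $I_T=\int_0^T\sum_i(q\,e_i^TQe_i+u_i^TRu_i)\dd t$ satisfies
\[
I_T\le\sum_iU(e_i(0))+Ck^{-1}|e(0)|^2+Ck^{-2}I_T .
\]
As $U$ is positive definite and homogeneous, $I_T\le\beta_r$ for large $k$. Since $J_{Cx}=e^T(\hat L_{\sigma(t)}\otimes Q)e$, we get $J_C\le\sup_TI_T\le\beta_r$. Both $e$ and $\dot e$ are square integrable, so $e(t)\to0$.

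\smallskip
\emph{(a) implies (b).} Consider the single system
\begin{equation}\label{one}
\dot e=(A+\Delta(t))e+Bv,\qquad e(0)=e_0\in\R^d,
\end{equation}
with $\Delta$ piecewise constant and $\|\Delta\|\le\gamma$. A strategy is a map $\Delta\mapsto v$ such that, for each $T$, the restriction of $v$ to $[0,T)$ depends only on that of $\Delta$. Define
\[
U_*(e_0)=\inf_{\text{strategies}}\ \sup_\Delta\int_0^\infty\big(q\,e^TQe+v^TRv\big)\dd t .
\]
In the network, fix a graph attaining $q_0$, let $f=\Delta(t)x$, and let $\zeta\perp\mathbf 1$ be a unit vector. Then $e=\sum_i\zeta_ix_i$ and $v=\sum_i\zeta_iu_i$ satisfy (\ref{one}), and $v$ is given by a strategy. Moreover $q_0e^TQe\le J_{Cx}$ and $v^TRv\le J_{Cu}$. Every guaranteed cost $\beta$ therefore satisfies
\begin{equation}\label{low}
U_*\Big(\sum_i\zeta_ix_i(0)\Big)\le\frac q{q_0}\,\beta .
\end{equation}
Taking $x(0)=\zeta\otimes e_0$ shows that $U_*$ is finite. Strategies form a vector space and (\ref{one}) is linear in $(e_0,v)$, so $\sqrt{U_*}$ is a seminorm. Thus $U_*$ is convex and homogeneous of degree two.

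Fix $e_0$, a subgradient $p\in\partial U_*(e_0)$, a matrix $\Delta_0$ with $\|\Delta_0\|\le\gamma$, and a small $\tau>0$. Run a $\tau^2$-optimal strategy against $\Delta=\Delta_0$ on $[0,\tau)$. Its continuation is a strategy from $e(\tau)$, so
\[
\int_0^\tau\big(q\,e^TQe+v^TRv\big)\dd t+U_*(e(\tau))\le U_*(e_0)+\tau^2 .
\]
In particular, $\|v\|_\tau$ stays bounded as $\tau\to0$, and $\sup_{[0,\tau]}|e-e_0|=O(\sqrt\tau)$. Now use
\[
U_*(e(\tau))-U_*(e_0)\ge\int_0^\tau p^T\dot e\dd t,\qquad v^TRv+p^TBv\ge-\tfrac14p^TBR^{-1}B^Tp .
\]
Dividing by $\tau$, letting $\tau\to0$ and maximizing over $\Delta_0$, we obtain $\mathcal H(e_0,p)+q\,e_0^TQe_0\le0$.

It remains to smooth $U_*$. Let $\delta>0$ and $U_1=(1+\delta)U_*$. Since $\mathcal H(e,tp)\le t\mathcal H(e,p)$ for $t\ge1$,
\[
\mathcal H(e,p)+q\,e^TQe\le-\delta q\,e^TQe\qquad\text{for all }p\in\partial U_1(e).
\]
The Moreau envelope $U(x)=\min_e\{U_1(e)+|x-e|^2/(2\tau)\}$ is convex, homogeneous of degree two, and has a Lipschitz gradient. Its gradient $p=\nabla U(x)$ lies in $\partial U_1(e)$, where $e=x-\tau p$. By homogeneity, $|p|\le C|e|$ with $C$ independent of $\tau$. Replacing $e$ by $x$ on the left of the last display therefore changes it by $O(\tau)|e|^2$. So $U$ satisfies (\ref{hj}) for small $\tau$. If $U(x)=0$, then $\nabla U(x)=0$, and (\ref{hj}) forces $x=0$. Thus $U$ is a certificate, and
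\begin{equation}\label{near}
U\le(1+\delta)U_* .
\end{equation}

\emph{The threshold.} The two parts show that (a) and (b) are both equivalent to the finiteness of $U_*$. This property depends only on $(A,B,\gamma)$ and persists when $\gamma$ decreases. If $U$ is a certificate for $\gamma$, then $2U$ is a certificate for slightly larger values. So the admissible values form an interval $(0,\gamma_c)$. Theorem \ref{t1} gives $\gamma_c\ge\gamma_s$.
\end{proof}

Let $\beta^*$ be the infimum, at a given initial state, of the guaranteed costs of all causal controllers, including centralized ones.

\begin{thm}\label{t4}
Let all graphs in $\mathcal G$ be strongly connected and let $\gamma<\gamma_c$. For every $\varepsilon'>0$ there are $U$ and $k$, independent of $r$ and $x(0)$, for which the guaranteed costs of (\ref{dyn}) satisfy
\[
\beta^*\le\frac1N\sum_{r=1}^N\beta_r\le(1+\varepsilon')\,2d\,\frac q{q_0}\,\beta^*\qquad\text{for all }x(0).
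\]
For undirected graphs, $q/q_0\le\lambda_{\max}/\lambda_{\min}$.
\end{thm}

\begin{proof}
The first inequality holds by definition. By (\ref{near}), $\sqrt{U_*}$ is a norm. Let $\mathcal B$ be the unit ball of its dual. The identity of a $d$-dimensional normed space has $2$-summing norm $\sqrt d$ \cite[Theorem 4.17]{DJT}. This means that every finite family $(e_j)$ satisfies
\[
\sum_jU_*(e_j)\le d\max_{p\in\mathcal B}\sum_j(p^Te_j)^2 .
\]
With all states taken at time zero, it follows that
\[
\frac1N\sum_{r,i}U_*(x_i-x_r)\le2d\max_{p\in\mathcal B}\sum_i\big(p^T(x_i-\bar x)\big)^2
=2d\max_{|\zeta|=1,\ \zeta\perp\mathbf 1}U_*\Big(\sum_i\zeta_ix_i\Big).
\]
By (\ref{low}), the right side is at most $2d(q/q_0)\beta^*$. Now use (\ref{near}) and Theorem \ref{t3}, with $(1+\varepsilon)(1+\delta)\le1+\varepsilon'$ and with $k$ large enough for all $N$ roots.
\end{proof}

\begin{rmk}
For graphs with a common root, Theorem \ref{t3} shows that centralized information does not increase the admissible Lipschitz constant. The factor in Theorem \ref{t4} depends on the network only through $q/q_0$. It is not claimed to be the best possible.
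\end{rmk}

\section{An illustrative example}\label{s5}

For $\nu\ge1$ and $\omega>0$, consider the controllable pair
\[
A=\begin{bmatrix}0&-\omega\nu&1\\ \omega/\nu&0&0\\0&0&0\end{bmatrix},\qquad
B=\begin{bmatrix}0\\0\\1\end{bmatrix},
\]
an oscillator driven through an integrator. We show that
\begin{equation}\label{ex}
\gamma_R\le\frac1{\sqrt{1+\nu^2}},\qquad
\liminf_{\omega\to\infty}\gamma_s\ge\frac\pi{2\nu+\pi},\qquad
\liminf_{\omega\to\infty}\gamma_c\ge1 .
\end{equation}

The complex row vector $\zeta^*=(1,\mathrm i\nu,0)$ satisfies $\zeta^*B=0$ and $\zeta^*A=\mathrm i\omega\zeta^*+(0,0,1)$. Evaluating (\ref{ric}) at $y=P^{-1}\zeta$ gives $-2|y|+|\zeta|^2+\gamma^2|y|^2<0$. Hence $\gamma|\zeta|<1$, which is the first bound.

For the other two bounds, consider $\dot\xi=A\xi+Bv+w$ with $|w|\le\gamma|\xi|$. Write $(\xi_1,\nu\xi_2)=\varrho(\cos\theta,\sin\theta)$. For a smooth $2\pi$-periodic function $\psi$, put $s=\xi_3+\varrho\psi(\theta)$. Then $|\xi|\le\varrho(1+|\psi|)+|s|$, and for $\varrho>0$,
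\[
\dot\varrho\le\varrho\,g(\theta)+C|s|,\qquad \varrho\,|\dot\theta-\omega|\le C(\varrho+|s|),
\]
where $C$ is independent of $\omega$ and
\[
g=-\psi\cos\theta+\gamma\big(|\cos\theta|+\nu|\sin\theta|\big)\big(1+|\psi|\big).
\]
Let $\bar g$ be the mean of $g$, let $\Gamma$ be a periodic primitive of $g-\bar g$, and put $V=\varrho e^{-\Gamma(\theta)/\omega}$. If $\bar g<0$, then for large $\omega$, almost everywhere,
\begin{equation}\label{avg}
\dot V\le\big(\bar g+O(1/\omega)\big)V+C'|s|\le\tfrac12\bar g\,V+C'|s| .
\end{equation}

First take $\psi=k\cos\theta$ with $k>0$. Then
\[
\bar g=-\frac k2+\gamma k\Big(\frac12+\frac\nu\pi\Big)+\frac{2\gamma(1+\nu)}\pi ,
\]
which is negative for large $k$ if $\gamma<\pi/(2\nu+\pi)$. On $E=\{\xi_3=-k\xi_1\}$ we have $s=0$. So (\ref{avg}) shows that $E\oplus\im B$ is $\gamma$-stable for large $\omega$. This is the second bound.

The third bound adapts the idea of Blanchini and Megretski \cite{BlMe} by acting only at favorable phases. Let $\gamma<1$. Take $\psi\ge0$ supported near $\theta=0$, where $\cos\theta-\gamma(|\cos\theta|+\nu|\sin\theta|)\ge(1-\gamma)/2$. If the integral of $\psi$ is large, then $\bar g<0$. Fix a large $\omega$ and let $v=-ks$. Then
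\[
\tfrac{\mathrm d}{\mathrm dt}|s|\le-k|s|+C''(V+|s|),
\]
with $C''$ independent of $k$. Together with (\ref{avg}), this shows that $V+|\bar g||s|/(4C'')$ decays exponentially for large $k$. Hence $U_*$ is finite and $\gamma<\gamma_c$. This proves (\ref{ex}).

For instance, let $\nu=100$ and let $\omega$ be large. Then (\ref{xi}) has no positive definite solution for any $\gamma\ge0.01$, whatever the graphs and weights. Theorem \ref{t1} applies with $\gamma=0.0154$, and Theorem \ref{t3} applies with $\gamma=0.99$. As $\nu$ grows, (\ref{ex}) shows that $\gamma_s/\gamma_R$ can exceed any number below $\pi/2$, and that $\gamma_c/\gamma_R$ is unbounded.

\section{Conclusions}\label{s6}

For time-varying Lipschitz nonlinearities, the static protocol achieves guaranteed-cost consensus on every finite set of rooted digraphs when $\gamma<\gamma_s$, and it fails on long undirected paths when $\gamma>\gamma_s$. For graphs with a common root, some causal controller succeeds exactly when $\gamma<\gamma_c$, and then a distributed protocol does.

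Some questions remain. The case $\gamma=\gamma_s$ is not decided, and the converse results do not cover the smaller class of time-invariant nonlinearities. We do not know whether Theorem \ref{t3} holds when the root changes with the graph. Finally, lower bounds on both thresholds can be certified by Lyapunov functions of at most $d$ variables, but no efficient method for computing their exact values is given here.

\section{Appendix}\label{s7}

Both lemmas are versions of known facts; see \cite{Moreau} and \cite{BW}, respectively.

\begin{lem}\label{l1}
For every finite set $\mathcal G$ of rooted digraphs, (\ref{graph}) holds with $c=2\sqrt N$ and some $\mu>0$. For undirected graphs, it holds with $c=1$ and $\mu=\lambda_{\min}$.
\end{lem}

\begin{proof}
By rescaling time and treating coordinates separately, we may take $k=d=1$. In the undirected case, $\frac{\mathrm d}{\mathrm dt}[y]^2=-2y^TL_{\sigma(t)}y\le-2\lambda_{\min}[y]^2$.

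In general, let $T$ be the number of graphs and $\bar w$ the largest weighted in-degree. On any interval of length $T$, some graph $g$ is active for a total time of at least one. Entrywise, $\bar wI-L_{\sigma(t)}$ is nonnegative, and it is at least $W_g$ while $g$ is active. Hence $\Psi(t+T,t)\ge e^{-\bar wT}e^{W_g}$ entrywise. The column of $e^{W_g}$ indexed by a root is positive. So the stochastic matrix $\Psi(t+T,t)$ has a column bounded below by some $\delta\in(0,1)$ depending only on $\mathcal G$.

It follows that $\operatorname{osc}y=\max_iy_i-\min_iy_i$ never increases, and that it contracts by the factor $1-\delta$ on each such interval. Since $\operatorname{osc}y/\sqrt2\le[y]\le\sqrt N\operatorname{osc}y/2$, the result holds with $\mu=\delta/T$.
\end{proof}

\begin{lem}\label{l2}
For a compact set $\mathcal A$ of real square matrices, the following are equivalent:
\begin{enumerate}
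\item[(i)] $\Lambda(\mathcal A)\le0$;
\item[(ii)] the matrices $s(sI-F)^{-1}$, with $s>0$ and $F\in\mathcal A$, exist, and all their finite products have spectral radius at most one;
\item[(iii)] all finite products of the matrices $e^{tF}$, with $t\ge0$ and $F\in\mathcal A$, have spectral radius at most one.
\end{enumerate}
\end{lem}

\begin{proof}
Assume (i). Then $s(sI-F)^{-1}=\int_0^\infty se^{-st}e^{tF}\dd t$. Consider a product with parameters $s_1,\dots,s_l$, and let $0<\lambda<\min_is_i$. Its $j$th power has norm at most $m\prod_i(s_i/(s_i-\lambda))^j$, with $m$ independent of $j$. Taking $j$th roots and letting $j\to\infty$, then $\lambda\to0$, gives (ii).

Since $e^{tF}=\lim_j(I-tF/j)^{-j}$, (ii) implies (iii).

The Berger--Wang theorem \cite{BW} states that, for a bounded set of matrices, the supremum of the norms and the supremum of the spectral radii of products of length $j$ have the same upper exponential growth rate in $j$. Apply it to the products in (iii) of total duration one. This gives growth rate at most zero for piecewise constant $F(\cdot)$. Measurable $F(\cdot)$ are local $L^1$ limits of these, so (iii) implies (i).
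\end{proof}

\end{document}
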